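\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}

\def\Reals{\mathbb{R}}
\def\E{\mathbb{E}}
\def\sX{{\mathsf X}}
\def\sU{{\mathsf U}}
\def\sZ{{\mathsf Z}}
\def\sR{{\mathsf R}}
\def\cB{{\mathcal B}}
\def\cC{{\mathcal C}}
\def\cD{{\mathcal D}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cK{{\mathcal K}}
\def\cN{{\mathcal N}}
\def\cP{{\mathcal P}}
\def\cV{{\mathcal V}}
\def\one{\mathbf{1}}
\def\wh#1{\widehat{#1}}
\def\wt#1{\widetilde{#1}}
\def\ave#1{\langle #1 \rangle}
\def\deq{\triangleq}
\def\eps{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

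\begin{document}

\title{Relax but lose nothing: the exact asymptotic value\\
of online Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an online Markov decision process (MDP), an agent steers a known finite system while an oblivious environment changes the costs arbitrarily. Guan, Raginsky and Willett proposed deriving algorithms for this problem from its minimax value. The value itself, however, has been accessible only through upper and lower bounds. This paper determines it to first order. For every aperiodic weakly communicating MDP and every compact class of costs, the minimax regret over $T$ rounds is $c\sqrt T+o(\sqrt T)$. For unrestricted costs in $[0,1]$ the error is $O(T^{0.49})$, and every other finite MDP has linear regret from some initial state. The constant $c$ is a sequential Gaussian complexity of the state-action polytope. Its covariances are described by a one-step condition, namely a reverse Poisson inequality with a random solution. We construct a relaxation whose strategy attains $c$, with no stationarization error. Examples show that $c$ can be independent of the mixing time while every bound obtained by stationarization diverges, and that the effect of the state on $c$ can have a sharp threshold.
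\end{abstract}

\section{Introduction}

An online Markov decision process combines a known controlled Markov chain with a sequence of cost functions about which nothing statistical is assumed. Each cost function is revealed after the agent has acted, and the agent is compared with the best stationary policy in hindsight. The model was introduced by Even-Dar et al.~\cite{EvenDar} and Yu et al.~\cite{Yu}. When all policies mix in time $\tau$, the first of these papers obtains regret $O(\tau^2\sqrt{T\log|\sU|})$, where $\sU$ is the action space. Further algorithms and analyses appear in \cite{Neu,Dick}, and Rivera Cardoso et al.~\cite{Cardoso} reach $O(\tau+\sqrt{\tau T\log(|\sX||\sU|)}\log T)$, where $\sX$ is the state space. Chandrasekaran and Tewari \cite{CT} obtain the order $\sqrt T$ for communicating MDPs that have a state where the agent can wait. Recent work settles the worst-case order of the regret, up to logarithms, in episodic models with unknown transitions \cite{LiTsuchiya}.

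These results describe an MDP by a few parameters. They do not say how much regret a \emph{given} transition law forces on the agent, or which algorithm achieves that amount. The question was brought into focus by Guan et al.~\cite{GRW}, who extended the relaxation method of Rakhlin et al.~\cite{RSS} to online MDPs with a general cost class. They start from the minimax value of the game and obtain algorithms from upper bounds on it. To remove the dynamics, they replace the law of the state by the invariant law of the current policy, and pay for the replacement with a \emph{stationarization error}. This error is in general of the same order in $T$ as the regret. The minimax analysis of Bhatia and Sridharan \cite{BS} likewise adds a stability term to a sequential Rademacher complexity \cite{RST}. Neither approach identifies the value, or shows that it has a limit after division by $\sqrt T$.

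More is known when there is no state. Cover \cite{Cover} found the asymptotic value $\sqrt{T/(2\pi)}$ for two experts, and Mertens and Zamir \cite{MZ} found a Gaussian limit for a repeated game with incomplete information. For several experts, the optimal environment makes all experts equally good in expectation \cite{GPS}, and the rescaled value solves a nonlinear partial differential equation \cite{DK}; see \cite{BEZ} for restricted environments. Rokhlin \cite{Rokhlin} expressed the limit of the sequential Rademacher complexity of a finite class through the nonlinear expectations of Peng \cite{Peng}. Two lines of work include a form of memory and are the closest to ours. Drenska and Calder \cite{DC,CD} treat history-dependent experts by a corrector on a de Bruijn graph. There the state is moved by the environment alone and is seen by both players. Continuum limits under switching costs, where the state is the previous action, are studied in \cite{ZCP,Continuum}. In a general online MDP the state is moved by the agent through a random transition law, and it is hidden from the environment.

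We determine the asymptotic value in this general setting and give a strategy that attains it. The main idea is to transfer the state from the agent to the environment. An environment that must not be exploited has to keep track of a relative value function, which records what it has already promised the agent in each state. This function is random and changes at every step. Its stationary evolutions are the solutions of a random version of the reverse Poisson inequality of \cite{GRW}, and they determine how fast the environment can spread out the costs of different policies. The proofs also use three classical devices: martingale approximation by a coboundary \cite{Gordin}, perturbed test functions \cite{Evans}, and mollification of Bellman inequalities \cite{Krylov}.

Section~\ref{sec:setup} formulates the problem and explains the obstacles. Section~\ref{sec:main} contains the main theorem and the optimal strategies of both players. Section~\ref{sec:examples} evaluates the constant in examples, and Section~\ref{sec:conclusions} discusses what remains open. The longer proofs are in the Appendix.

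\subsection{Summary of contributions}

\begin{enumerate}
\item We prove that
\[
\text{Minimax regret}=\text{Gaussian complexity}\times\sqrt T+o(\sqrt T)
\]
for every compact cost class (Theorem~\ref{thm:main}). The assumption on the MDP is weaker than uniform mixing. For unrestricted costs in $[0,1]$ it is necessary for sublinear regret from all initial states, and the error term is then $O(T^{0.49})$.
\item We construct an admissible relaxation that attains the constant (Theorem~\ref{thm:upper}). It consists of a smooth potential and the fixed point of a discounted dynamic programming operator. The relaxation method therefore loses nothing to first order.
\item We compare the constant with that of the stateless game on the same polytope. For a family of slowly mixing chains the ratio is exactly $\sqrt2$, whatever $\tau$ is, while stationarization cannot certify less than order $\sqrt{\tau T}$ for any strategy (Corollary~\ref{cor:slow}). For a family of lagged costs the state has no effect up to a sharp threshold in our bound, and beyond it we find exact values for which the worst environment is an Ehrenfest urn (Corollary~\ref{cor:lag}).
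\end{enumerate}

\subsection{Notation}

The state space $\sX$ and the action space $\sU$ are finite, and $\sZ\deq\sX\times\sU$. We write $\cP(\cdot)$ for the Borel probability measures on a compact set, with the weak topology. The transition law is $K(y|x,u)$. A policy $P(u|x)$ induces the state transition matrix $K_P$, and $\mu\otimes P(x,u)\deq\mu(x)P(u|x)$. A function $h\in\Reals^\sX$ is also viewed as a function on $\sZ$ that ignores the action, and
\[
Kh(x,u)\deq\sum_yK(y|x,u)h(y).
\]
Scalars are identified with multiples of the constant function $\one$. For a vector $z$, $\|z\|$ is the supremum norm and $\min z$ is the smallest coordinate. For matrices and tensors, $\|\cdot\|$ is the largest absolute entry.

The state-action polytope is
\[
\cG\deq\{\nu\in\cP(\sZ):\ave{\nu,Kh-h}=0\text{ for all }h\in\Reals^\sX\}.
\]
Its elements are the measures $\mu\otimes P$ with $\mu K_P=\mu$. A \emph{face} means a nonempty face of $\cG$, including $\cG$ itself and its vertices. For a face $\Phi$, the set $\supp\Phi\subseteq\sZ$ is the union of the supports of its elements, and $\lin\Phi$ is the linear span of $\Phi-\Phi$.

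Constants implied by $O(\cdot)$ and $\Omega(\cdot)$ in our results depend only on $K$, the cost class $\cF$, and the number $b$ fixed after Lemma~\ref{lem:B}.

\section{Problem formulation}
\label{sec:setup}

Fix a nonempty compact class $\cF\subset\Reals^\sZ$, an initial state $x$, and a horizon $T$ known to both players. The game is played as follows.
\begin{center}
\begin{tabular}{|l|}
\hline
The environment fixes $f_1,\dots,f_T\in\cF$, and $X_1=x$\\
for $t=1,\dots,T$\\
\quad The agent sees $X_t$ and draws an action $U_t$\\
\quad The agent pays $f_t(X_t,U_t)$ and learns the whole function $f_t$\\
\quad The next state is drawn from $K(\cdot|X_t,U_t)$\\
end for\\
\hline
\end{tabular}
\end{center}
A strategy $\gamma$ of the agent may depend on everything observed so far, in any Borel measurable way.

\subsection{Minimax regret}

The value of the game is
\begin{equation}\label{eq:value}
V_T(x)\deq\inf_\gamma\sup_{f_1,\dots,f_T}\left\{\E\sum_{t=1}^Tf_t(X_t,U_t)-\min_{\nu\in\cG}\sum_{t=1}^T\ave{\nu,f_t}\right\}.
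\end{equation}
The uniform mixing condition of \cite{EvenDar,GRW} asks that
\begin{equation}\label{eq:mixing}
\|\mu K_P-\mu'K_P\|_1\le e^{-1/\tau}\|\mu-\mu'\|_1\qquad\text{for all }P\text{ and all }\mu,\mu'\in\cP(\sX).
\end{equation}
We need only that the MDP be weakly communicating and aperiodic, in the following sense. Call the Markov chain driven by uniformly random actions the \emph{uniform chain}.

\begin{assumption}\label{as:main}
The uniform chain has an aperiodic recurrent class $\sR$ such that every $\nu\in\cG$ is supported on $\sR\times\sU$.
\end{assumption}

\begin{proposition}\label{pps:scope}
Assumption~\ref{as:main} holds under \eqref{eq:mixing}, and also whenever the uniform chain is irreducible and aperiodic. When it holds, the comparator in \eqref{eq:value} equals the infimum of the steady-state cost over unichain policies, which is the comparator of \cite{GRW}. When it fails and $\cF=[0,1]^\sZ$, we have $V_T(x)=\Omega(T)$ for some $x$.
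\end{proposition}
\begin{proof}See Appendix~\ref{app:scope}.\end{proof}

Assumption~\ref{as:main} is in force from now on.

Our relaxations are functions of the law $\mu$ of the current state and of the cumulative cost $S$. We call continuous functions $\wh V_t:\cP(\sX)\times\Reals^\sZ\to\Reals$ an \emph{admissible relaxation} if
\begin{subequations}\label{eq:admissible}
\begin{align}
\wh V_{t-1}(\mu,S)&\ge\min_P\max_{f\in\cF}\big\{\ave{\mu\otimes P,f}+\wh V_t(\mu K_P,S+f)\big\},&&1\le t\le T,\label{eq:adm1}\\
\wh V_T(\mu,S)&\ge-\min_{\nu\in\cG}\ave{\nu,S},&&S/T\in\conv\cF.\label{eq:adm2}
\end{align}
\end{subequations}
The associated strategy is the following.
\begin{center}
\begin{tabular}{|l|}
\hline
$\mu_1=\delta_x$, $S_0=0$\\
for $t=1,\dots,T$\\
\quad Let $P_t$ be the lexicographically first minimizer in \eqref{eq:adm1} at $(\mu_t,S_{t-1})$\\
\quad Draw $U_t\sim P_t(\cdot|X_t)$ and observe $f_t$\\
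\quad Set $\mu_{t+1}=\mu_tK_{P_t}$ and $S_t=S_{t-1}+f_t$\\
end for\\
\hline
\end{tabular}
\end{center}
Because the environment is oblivious, $(X_t,U_t)$ has law $\mu_t\otimes P_t$. Summing \eqref{eq:adm1} and using \eqref{eq:adm2} shows that the regret of this strategy is at most $\wh V_0(\delta_x,0)$.

\subsection{Major challenges}

There are three obstacles to an exact answer. The first is that the realized state cannot serve as the state variable of the game. In the conditional value of \cite[Sec.~2.1]{GRW}, the cost is chosen after the state is given. In the example of Corollary~\ref{cor:slow}, an environment with that power can charge $1$ to the current state and $0$ to the other $k-1$ states. The conditional value is then at least $(1-1/k)T$. So that recursion only bounds $V_T$ from above, and we have to work with the law of the state. The stationarized bounds of \cite{GRW} are not affected by this point.

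The second obstacle is that the gap between the law of the state and the invariant law of the current policy need not be an error. A good agent may create this gap on purpose, in order to move a slow system quickly. Bounding it in norm can lose an arbitrarily large factor.

The third is that the agent's freedom depends on its position in $\cG$. It can correct its course by using an action less often only if it is already using that action. The local problem therefore changes from one face of $\cG$ to another.

\section{The value of the game and an optimal relaxation}
\label{sec:main}

We first describe the cost processes that the agent cannot exploit. From their covariances we build the constant $c$. We then show that each player can guarantee it.

\subsection{Relative value functions}

Suppose that the current cost $f$ and the next relative value function $h'$ have joint law $p$. One step of dynamic programming gives
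\begin{equation}\label{eq:hp}
\eta_p\deq\min\E_p[f+Kh'],\qquad h_p(x)\deq\min_u\E_p[f+Kh'](x,u)-\eta_p.
\end{equation}
Let $\Delta\deq\max_{f\in\cF}(\max f-\min f)$.

\begin{lemma}\label{lem:B}
There are $b<\infty$ and a compact set $\cB\subseteq[0,b]^\sX$ with $0\in\cB$, such that $h_p\in\cB$ for every $p\in\cP(\cF\times\cB)$. Under \eqref{eq:mixing} one can take $b=(1+\tau)\Delta$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:B}.\end{proof}

Fix any such $\cB$ and $b>0$, and put $a\deq b+\max_{f\in\cF}\|f\|$. Theorem~\ref{thm:main} will imply that the constant $c$ does not depend on this choice.

\subsection{A random reverse Poisson inequality}

\begin{definition}\label{def:source}
A \emph{source} is a random triple $(h,f,h')$ in $[0,b]^\sX\times\cF\times[0,b]^\sX$ such that $h$ and $h'$ have the same law. Its \emph{increment} is $D\deq f+Kh'-h\in\Reals^\sZ$, and its \emph{volatility} is the matrix $\E[DD^\top]$. With $\eta\deq\min\E[D|h]$, we always have
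\begin{equation}\label{eq:RPI}
\E[f+Kh'\,|\,h]\ge h+\eta\qquad\text{on }\sZ.
\end{equation}
The source is \emph{fair on the face $\Phi$} if, almost surely, \eqref{eq:RPI} is an equality on $\supp\Phi$. We let $\cC(\Phi)$ be the set of volatilities of such sources, and call $\Phi$ \emph{fair} if $\cC(\Phi)\ne\emptyset$.
\end{definition}

A source generates a stationary cost process: draw $(f,h')$ given $h$, announce $f$, and continue from $h'$. Fairness says that the pairs in $\supp\Phi$ remain optimal at every step, even for an agent who sees $h$. The definition refers to a single step, and all its constraints are linear in the law of the triple. Note that $\|D\|\le a$. If there is only one state, fairness on $\cG$ says that all actions have the same expected cost, as for the balanced environments of \cite{GPS}.

We also need to know that nearly fair sources are close to fair ones. The \emph{defect} of a source on $\Phi$ is
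\[
\E\Big[\max_{i\in\supp\Phi}\E[D|h](i)-\eta\Big].
\]
Let $\omega(\theta)$ be the supremum of the distance from $\E[DD^\top]$ to $\cC(\Phi)$, over all faces $\Phi$ and all sources with defect at most $\theta$ on $\Phi$. The distance to the empty set is infinite. We call $\cF$ \emph{regular} if it is convex and has a constant function in its interior. The class $[0,1]^\sZ$ is regular.

\begin{lemma}\label{lem:fair}
\begin{enumerate}[(i)]
\item Each $\cC(\Phi)$ is compact, and $\cC(\Phi)\subseteq\cC(\Psi)$ for faces $\Psi\subseteq\Phi$.
\item For every $\bar f\in\conv\cF$, the face on which $\ave{\cdot,\bar f}$ is minimal is fair.
\item $\omega(\theta)\to0$ as $\theta\to0$.
\item If $\cF$ is regular, then $\omega(\theta)=O(\sqrt\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:fair}.\end{proof}

\subsection{The main result}

Consider the following problem with one player and $n$ stages. At stage $j$, having seen the standard Gaussian vectors $g_1,\dots,g_{j-1}$, the player chooses a face $\Phi_j$ and a matrix $C_j\in\cC(\Phi_j)$. The faces must be nested, $\Phi_1\supseteq\Phi_2\supseteq\cdots$. The \emph{Gaussian complexity} of the MDP is
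\begin{equation}\label{eq:cn}
c_n\deq\sup\E\max_{\nu\in\Phi_n}\Big\langle\nu,\frac1{\sqrt n}\sum_{j=1}^nC_j^{1/2}g_j\Big\rangle.
\end{equation}
Passing to a smaller face gives up some comparators for good, in exchange for a larger set of volatilities.

We use \eqref{eq:cn} in its dynamic programming form. Let $\zeta_C$ be a centered Gaussian vector with covariance $C/n$. For fair faces $\Phi$, define
\begin{equation}\label{eq:Gamma}
\Gamma_n^\Phi(z)\deq\max_{\nu\in\Phi}\ave{\nu,z},\qquad
\Gamma_j^\Phi(z)\deq\max_{\Psi\subseteq\Phi}\,\max_{C\in\cC(\Psi)}\E\,\Gamma_{j+1}^\Psi(z+\zeta_C),\quad 0\le j<n.
\end{equation}
With $\Gamma_j\deq\max_{\Phi\text{ fair}}\Gamma_j^\Phi$, we have $c_n=\Gamma_0(0)$.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:main} holds and $\cF$ is compact. Then $c\deq\lim_nc_n$ exists, $|c_n-c|=O(n^{-1/6})$, and
\[
\lim_{T\to\infty}\frac{V_T(x)}{\sqrt T}=c\qquad\text{for every }x\in\sX.
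\]
If $\cF$ is regular, then $V_T(x)=c\sqrt T+O(T^{0.49})$.
\end{theorem}

The theorem follows from the two bounds in the next two subsections. Both use some elementary properties of \eqref{eq:Gamma}.

\begin{lemma}\label{lem:Gamma}
Let $\Phi$ be a fair face.
\begin{enumerate}[(i)]
\item $\Gamma_j^\Phi$ is convex, and $\Gamma_j^\Phi(z+y)-\Gamma_j^\Phi(z)\le\max_{\nu\in\Phi}\ave{\nu,y}$.
\item $\Gamma_j^\Psi\le\Gamma_j^\Phi$ for $\Psi\subseteq\Phi$, and $0\le\Gamma_j^\Phi-\Gamma_{j+1}^\Phi\le O(n^{-1/2})$. Also $0\le c_n\le O(1)$.
\item For $\nu\in\Phi$, the difference $\Gamma_j^\Phi(z)-\ave{\nu,z}$ depends only on the orthogonal projection of $z$ onto $\lin\Phi$. The expectation $\E\,\Gamma_j^\Phi(z+\zeta_C)$ depends on $C$ only through its quadratic form on $\lin\Phi$, and is nondecreasing in that form.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:Gamma}.\end{proof}

\subsection{The strategy of the environment}

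The environment imitates an optimal player of \eqref{eq:cn}, replacing each Gaussian vector by long runs of a fair source.

\begin{theorem}\label{thm:lower}
For all $n\ge2$, $T\ge n^5$ and $x\in\sX$,
\[
V_T(x)\ge\big(c_n-O(n^{-1/6})\big)\sqrt T-O(n^5).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\subsection{The strategy of the agent}

We look for a relaxation of the form
\begin{equation}\label{eq:relax}
\wh V_t(\mu,S)\deq\max_{h\in\cB}\big\{\ave{\mu,h}+W_t(-S-h,h)\big\}.
\end{equation}
For this form, admissibility reduces to a condition in which neither $\mu$ nor $P$ appears. For $p\in\cP(\cF\times\cB)$ and $(f,h')\sim p$, put
\[
D_p\deq f+Kh'-h_p-\eta_p,\qquad s_p\deq\E_pD_p.
\]
By \eqref{eq:hp}, we have $\min s_p=0$ and $\|D_p\|\le2a$.

\begin{proposition}\label{pps:dual}
Let $W_0,\dots,W_T:\Reals^\sZ\times\cB\to\Reals$ be continuous, and suppose that
\begin{subequations}
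\begin{align}
W_t(z+Kg-g+\kappa,h)&=W_t(z,h)+\kappa,&&g\in\Reals^\sX,\ \kappa\in\Reals,\label{eq:W1}\\
\E_pW_t(z-D_p,h')&\le W_{t-1}(z,h_p),&&p\in\cP(\cF\times\cB),\label{eq:W2}\\
W_T(-S,0)&\ge-\min_{\nu\in\cG}\ave{\nu,S},&&S/T\in\conv\cF.\label{eq:W3}
\end{align}
\end{subequations}
Then \eqref{eq:relax} is an admissible relaxation.
\end{proposition}
\begin{proof}See Appendix~\ref{app:dual}.\end{proof}

In \eqref{eq:W2}, the variable $z/\sqrt T$ moves slowly and $h$ moves quickly. We build $W_t$ from one ingredient for each.

For the slow variable, fix $n\ge2$ and put $\eps\deq n^{-1/6}$. Let $\chi$ be a smooth symmetric probability density supported in the unit ball of $\Reals^\sZ$. A tilde denotes convolution with $\chi$ rescaled to radius $\eps$. Let $\cV$ be the set of fair vertices of $\cG$. Define
\begin{equation}\label{eq:Theta}
\Theta(j/n,z)\deq(1-\eps)\wt\Gamma_j(z)+\eps|\cV|\log\sum_{v\in\cV}\exp\frac{\ave{v,z}}{|\cV|},\qquad 0\le j\le n,
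\end{equation}
and interpolate linearly in the first argument. The second term keeps some weight on every vertex that is still in contention. Below, $\nabla$ acts on $z$.

\begin{lemma}[Potential]\label{lem:potential}
The function $\Theta(s,z)$ is nonincreasing in $s$, and is smooth and convex in $z$. Moreover:
\begin{enumerate}[(i)]
\item $\nabla\Theta\in\cG$, $\|\nabla^2\Theta\|=O(\eps^{-1})$ and $\|\nabla^3\Theta\|=O(\eps^{-2})$. Both $\nabla\Theta$ and $\nabla^2\Theta$ are $O(\eps^{-5})$-Lipschitz in $s$.
\item $\Theta(0,0)\le c_n+O(\eps)$ and $\Theta(1,z)\ge\max_{v\in\cV}\ave{v,z}$.
\item For every $z$ there is a face $\Phi$, not necessarily fair, such that $\nabla\Theta(s,z)\ge\Omega(\eps^8)$ on $\supp\Phi$ for all $s$, and
\[
\partial_s\Theta(s,z)+\tfrac12\tr\big(C\,\nabla^2\Theta(s,z)\big)\le O(\eps)\qquad\text{for all }C\in\cC(\Phi)\text{ and all }s\notin\tfrac1n\mathbb Z.
\]
\end{enumerate}
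\end{lemma}
\begin{proof}See Appendix~\ref{app:potential}.\end{proof}

For the fast variable, fix $L\ge2$. Given $m\in\cG$ and a positive semidefinite matrix $H$ with $H\one=0$, put
\[
r(p)\deq\tfrac12\E_p\ave{D_p,HD_p}-L\ave{m,s_p}.
\]
The \emph{corrector} $\varphi=\varphi_{m,H}$ is the solution of
\begin{equation}\label{eq:corrector}
\varphi(h)=\max_{p\in\cP(\cF\times\cB)}\Big\{r(p)-L\|h-h_p\|+(1-L^{-2})\,\E_p\varphi(h')\Big\},\qquad h\in\cB.
\end{equation}
The right-hand side is a contraction on the continuous functions on $\cB$, so there is exactly one continuous solution.

\begin{lemma}[Corrector]\label{lem:corrector}
Let $\|H\|\le\Lambda$ with $1\le\Lambda\le L$, and put $\lambda\deq L^{-2}\max\varphi$.
\begin{enumerate}[(i)]
\item $r(p)+\E_p\varphi(h')-\varphi(h_p)\le\lambda$ for every $p$.
\item $\sup|\varphi|=O(L^3)$ and $\sup|\varphi_{m,H}-\varphi_{m',H'}|=O(L^3\|m-m'\|+L^2\|H-H'\|)$.
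\item Suppose that $\lambda>0$ and that $m\ge\kappa>0$ on $\supp\Phi$. Then some source has defect $O(\Lambda/(\kappa L))$ on $\Phi$ and a volatility $C'$ with $\lambda\le\frac12\tr(C'H)+O(\Lambda^2/L)$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:corrector}.\end{proof}

Let $\varphi_{t,z}$ be the corrector for $(m,H)=(\nabla\Theta,\nabla^2\Theta)$ evaluated at $(t/T,z/\sqrt T)$, and set
\begin{equation}\label{eq:W}
W_t(z,h)\deq\sqrt T\,\Theta\Big(\frac tT,\frac z{\sqrt T}\Big)+\frac{\varphi_{t,z}(h)+AL^3+A\eps(T-t)}{\sqrt T}.
\end{equation}

\begin{theorem}\label{thm:upper}
There is a constant $A=O(1)$, and for each $n\ge2$ a number $L=L(n)$, with the following property. For all $T\ge T_0(n)\deq L^6\eps^{-4}$, the relaxation given by \eqref{eq:relax} and \eqref{eq:W} is admissible, and its strategy has regret at most
\[
\big(c_n+O(n^{-1/6})\big)\sqrt T
\]
for every initial state and every cost sequence. If $\cF$ is regular, one can take $T_0(n)=O(n^{14})$.
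\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorems~\ref{thm:lower} and~\ref{thm:upper} give
\[
\big|V_T(x)/\sqrt T-c_n\big|=O(n^{-1/6})\qquad\text{for }T\ge\max\{T_0(n),n^{11}\}.
\]
Since $n$ is arbitrary, $V_T(x)/\sqrt T$ is a Cauchy sequence. Its limit is within $O(n^{-1/6})$ of $c_n$ for every $n$, so it equals $\lim_nc_n$. If $\cF$ is regular, we can take $n$ of order $T^{1/14}$. The error in $V_T(x)$ is then $O(T^{1/2-1/84})=O(T^{0.49})$.
\end{proof}

Letting $n$ grow slowly with $T$ makes the strategy of Theorem~\ref{thm:upper} asymptotically minimax. The strategy remembers only $(t,\mu_t,S_{t-1})$, and its choice of $P_t$ is a convex minimization.

\section{Example evaluations of the constant}
\label{sec:examples}

Stationarization replaces the MDP by online linear optimization over $\cG$ with costs in $\cF$. That stateless game is itself an online MDP with one state, whose actions are the vertices of $\cG$. Let $c^\circ$ be its constant. The ratio $c/c^\circ$ measures the price of the state.

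The computations below rest on one identity. Take a source that is fair on $\Phi$, and let $d\in\lin\Phi$. Then $\ave{d,Kh'}=\ave{d,h'}$, and $\ave{d,f+h'}$ has conditional mean $\ave{d,h}$ given $h$. Since $h$ and $h'$ have the same law,
\begin{equation}\label{eq:GK}
\E\ave{d,D}^2=\E\ave{d,f+h'}^2-\E\ave{d,h}^2=\E\ave{d,f}^2+2\,\E\big[\ave{d,f}\ave{d,h'}\big].
\end{equation}
The first term is present in the stateless game as well. The second is the correlation between the current cost and the future costs that the agent can no longer avoid.

For a compact set $\cD$ of positive semidefinite matrices, let $c_n[\cD]$ be the value of \eqref{eq:cn} when every $\Phi_j$ equals $\cG$ and the $C_j$ range over $\cD$. Clearly $c_n[\kappa\cD]=\sqrt\kappa\,c_n[\cD]$. Let $\cD_\cF$ be the set of matrices $\E[ff^\top]$ with $f$ random in $\cF$.

\begin{lemma}[Comparison]\label{lem:comparison}
\begin{enumerate}[(i)]
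\item If, for every face $\Phi$, each element of $\cC(\Phi)$ is dominated as a quadratic form on $\lin\Phi$ by an element of $\cD$, then $c_n\le c_n[\cD]$.
\item If each element of $\cD$ is dominated on $\lin\cG$ by an element of $\cC(\cG)$, then $c_n\ge c_n[\cD]$.
\item If $\cF=1-\cF$, then $c^\circ=\lim_nc_n[\cD_\cF]$ and $c\ge c^\circ$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:comparison}.\end{proof}

\subsection{The role of the mixing time}

For unrestricted costs, the mixing time bounds the price of the state in each individual MDP.

\begin{corollary}\label{cor:cube}
If $\cF=[0,1]^\sZ$, then $c^\circ\le c\le\sqrt{1+2b}\,c^\circ$. Under \eqref{eq:mixing}, $c\le\sqrt{2\tau+3}\,c^\circ$.
\end{corollary}
\begin{proof}
The right-hand side of \eqref{eq:GK} is at most $(1+b)\E\ave{d,f}^2+b\,\E\ave{d,h'/b}^2$. Both $f$ and $h'/b$ lie in $\cF$, so this form belongs to $(1+2b)\cD_\cF$. Apply Lemmas~\ref{lem:comparison} and~\ref{lem:B}.
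\end{proof}

Slow mixing does not by itself make an MDP hard, as the next example shows. Let $\sX=\sU=\{1,\dots,k\}$ with $k\ge2$, let $0<\alpha\le1/2$, and put
\begin{equation}\label{eq:slow}
K(y|x,u)=(1-\alpha)1\{y=x\}+\frac\alpha2\,1\{y=u\}+\frac\alpha{2k},\qquad\cF=[0,1]^\sX.
\end{equation}
The costs depend only on the state. Condition \eqref{eq:mixing} holds, and the best $\tau$ is of order $1/\alpha$. Let $e_k\sqrt T$ be the asymptotic minimax regret for $k$ experts with losses in $[0,1]$, so that $e_2=1/\sqrt{2\pi}$ \cite{Cover}.

Consider any strategy whose policy $P_t$ is a function of $f_1,\dots,f_{t-1}$. Let $\pi_t$ be the invariant law of $K_{P_t}$ and $\mu_t$ the law of $X_t$. Stationarization bounds the regret by
\begin{equation}\label{eq:stationarized}
\sum_{t=1}^T\ave{\pi_t\otimes P_t,f_t}-\min_{\nu\in\cG}\sum_{t=1}^T\ave{\nu,f_t}+\sum_{t=1}^T\|\mu_t-\pi_t\|_1,
\end{equation}
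and both approaches of \cite{GRW} go on to bound this quantity from above.

\begin{corollary}\label{cor:slow}
For the MDP \eqref{eq:slow}, $c=\sqrt2\,c^\circ=e_k/\sqrt2$ for every $\alpha$. On the other hand, for every strategy as above, the supremum of \eqref{eq:stationarized} over cost sequences is at least $(1-o(1))\sqrt{T/(32\pi\alpha)}$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:slow}.\end{proof}

Thus the loss caused by stationarization can be of order $\sqrt\tau$, and no choice of stateless relaxation removes it.

\subsection{Lagged costs}

Let $\sX=\sU=\{0,1\}$, and let the next state equal the current action. For $w\in[0,1]$, let $\cF$ consist of the functions
\begin{equation}\label{eq:lag}
f(x,u)=\xi\big((1-w)u+wx\big),\qquad\xi\in[-1,1].
\end{equation}
A fraction $w$ of each decision takes effect one round late. Assumption~\ref{as:main} holds, although \eqref{eq:mixing} does not. For every $w$ the stateless game is the two-expert game, so $c^\circ=1/\sqrt{2\pi}$.

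\begin{corollary}\label{cor:lag}
If $w\le1/2$, then $c=c^\circ$. If $w>1/2$, then $c\le\sqrt{2w}\,c^\circ$, with equality if and only if $2w/(2w-1)$ is an integer.
\end{corollary}
\begin{proof}See Appendix~\ref{app:lag}.\end{proof}

The values of $w$ that give equality accumulate at $1/2$, so the range in the first statement cannot be extended. At these values the relative value function of the worst environment follows an Ehrenfest urn with $2w/(2w-1)$ balls.

\section{Conclusions}
\label{sec:conclusions}

The minimax regret of an online MDP is, to first order, a Gaussian complexity of its state-action polytope. Apart from the polytope, the dynamics enter only through the sets $\cC(\Phi)$, which are defined by a random reverse Poisson inequality. A relaxation built from this description attains the value, so the passage from value to algorithms proposed in \cite{GRW} can be carried out with no first-order loss.

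The results concern a fixed MDP and a known horizon that tends to infinity. We have not optimized the exponent $0.49$, and we give no rate in $T$ for cost classes that are not regular. We also do not claim that the optimal relaxation can be evaluated in time polynomial in $|\sX||\sU|$. It would be useful to find tractable outer approximations of the sets $\cC(\Phi)$, and to extend the formula to infinite state spaces.

\appendix

\section{Proof of Proposition~\ref{pps:scope}}
\label{app:scope}

Every recurrent class of the uniform chain is closed under all actions. If that chain is irreducible and aperiodic, take $\sR=\sX$. Under \eqref{eq:mixing}, it converges to one invariant law from every initial state, so it has a single recurrent class $\sR$, which is aperiodic. Each policy has an invariant law on the closed set $\sR$, and by \eqref{eq:mixing} it has no other. This proves the first claim.

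Under Assumption~\ref{as:main}, $\sR$ is the only recurrent class of the uniform chain. Hence every policy that gives positive probability to all actions is unichain. Let $\bar\nu\in\cG$ be the occupation measure of the uniform chain. For $\nu\in\cG$ and $0<\kappa<1$, the measure $(1-\kappa)\nu+\kappa\bar\nu$ has support $\sR\times\sU$, so it is the occupation measure of such a policy. Letting $\kappa\to0$ proves the second claim.

If the assumption fails, take any recurrent class $\sR$ and start in it. If some $\nu\in\cG$ puts mass outside $\sR\times\sU$, the fixed cost $1_\sR$ gives linear regret. Otherwise $\sR$ has period $k\ge2$. The cyclic class of $X_t$ is then determined by $t$, and every $\nu\in\cG$ gives each cyclic class mass $1/k$. Taking $f_t$ to be the indicator of the class of $X_t$ gives regret $(1-1/k)T$.

\section{Proof of Lemma~\ref{lem:B}}
\label{app:B}

Assume first \eqref{eq:mixing}, and let $\cB=[0,b]^\sX$ with $b=(1+\tau)\Delta$. Given $p$ and states $x,x'$, let $u$ attain the minimum in \eqref{eq:hp} at $x'$. Applying \eqref{eq:mixing} to the policy that always plays $u$, we get
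\[
h_p(x)-h_p(x')\le\Delta+\frac b2\|K(\cdot|x,u)-K(\cdot|x',u)\|_1\le\Delta+e^{-1/\tau}b\le b.
\]
Since $\min h_p=0$, it follows that $h_p\in\cB$.

In general, put $\cB_0=\{0\}$ and $\cB_{i+1}=\{0\}\cup\{h_p:p\in\cP(\cF\times\cB_i)\}$. These sets are compact and increasing. The function $h_p$ depends only on the mean of $p$, and it does so continuously. In particular, $p$ may always be taken to have finite support. It therefore suffices to show that $\bigcup_i\cB_i$ is bounded, and to let $\cB$ be its closure.

By induction on $i$, each $h\in\cB_i$ is, up to an additive constant, the optimal expected cost in a control problem of the following kind. The costs are drawn from a finite probability tree, independently of the agent. One branch is revealed after each action, and all costs vanish once a leaf is reached. We bound $h(x)-h(x')$ by a catching-up argument similar to the one in \cite{CT}.

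There are $N$ and $\kappa>0$ such that, from every initial state:
\begin{enumerate}[(a)]
\item the uniform chain is at any given $y\in\sR$ after $N$ steps with probability at least $\kappa$;
\item every strategy is in $\sR$ after $N$ steps with probability at least $\kappa$.
\end{enumerate}
Property (a) holds for large $N$ because $\sR$ is aperiodic and is the only recurrent class. For (b), the sets of states from which $\sR$ can be avoided almost surely for $i$ steps decrease with $i$, so they stabilize. A nonempty limit would be closed under some policy and would carry an element of $\cG$. So the limit is empty, and for large $N$ the least probability of reaching $\sR$ within $N$ steps is positive.

Now start at $x$, and privately simulate an optimal trajectory from $x'$ under the same costs. Play independent uniform actions until the two states coincide at a multiple of $N$, and play optimally afterwards. Over each block of $N$ steps before that time, the two trajectories are conditionally independent. By (a) and (b), they meet at the end of the block with probability at least $\kappa^2$. The expected meeting time is thus at most $N/\kappa^2$, and each earlier step costs at most $\Delta$ more than the simulated one. Hence $h(x)-h(x')\le\Delta N/\kappa^2$.

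\section{Proof of Lemma~\ref{lem:fair}}
\label{app:fair}

\emph{Parts (i) and (iii).} The inclusion in (i) is immediate. Consider a sequence of sources whose defects on $\Phi$ tend to zero. Along a subsequence their laws converge weakly to the law of a source, and their volatilities converge too. A source with defect $\theta$ satisfies
\[
\E\big[(D(i)-D(i'))\psi(h)\big]\le\theta
\]
for all $i\in\supp\Phi$, all $i'\in\sZ$, and all continuous $\psi$ with values in $[0,1]$. The limit satisfies these inequalities with $\theta=0$, so it is fair on $\Phi$. This proves that $\cC(\Phi)$ is compact. As there are finitely many faces, it also proves (iii).

\emph{Part (ii).} Let $f$ be random in $\cF$ with mean $\bar f$. Map $\bar h\in\conv\cB$ to $h_p$, where $p$ is any law on $\cF\times\cB$ with mean $(\bar f,\bar h)$. This is a continuous map of $\conv\cB$ into itself, so it has a fixed point $h$ by Brouwer's theorem. The vector $s=\bar f+Kh-h-\eta_p$ is nonnegative and vanishes at some action in every state. A policy that uses those actions has an occupation measure on which $s$ vanishes. Since $\ave{\nu,\bar f}=\eta_p+\ave{\nu,s}$ on $\cG$, every minimizer is supported on $\{s=0\}$. So the source $(h,f,h)$ is fair on the face of minimizers.

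\emph{Part (iv).} For regular $\cF$ every face is fair, as witnessed by a constant cost, so we may assume $0<\theta\le1/4$. Put $\beta=\sqrt\theta$. Given a source with defect at most $\theta$ on $\Phi$, we construct a fair source such that the expectation of any fixed Lipschitz function of the triple changes by $O(\beta)$. This statement is unaffected by adding a constant to all costs. We may therefore assume that $\cF$ contains the ball of radius $r>0$ around $0$.

Let $\cK$ be the convex cone of vectors that attain their minimum at every point of $\supp\Phi$. Put $e=e(h)=(\E[D|h]-\eta)1_{\supp\Phi}$. Then $\E[D|h]-e\in\cK$ and $\E\|e\|\le\theta$. Let $\Pi$ be the transition operator from $h$ to $h'$, and define the bounded function
\[
\rho=1+\sum_{i\ge0}(1-\beta)^i\,\Pi^i\big(\|e\|/r\big).
\]
By stationarity,
\begin{equation}\label{eq:rho}
\rho=\beta+\|e\|/r+(1-\beta)\Pi\rho,\qquad\beta\,\E\rho=\beta+\E\|e\|/r,\qquad\E[\rho-1]\le\beta/r.
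\end{equation}
Write $\rho=\rho(h)$ and $\rho'=\rho(h')$. Form a finite measure on triples by adding the five weighted laws below, with the convention $0/0=0$.
\[
\begin{array}{c|l|l}
&\text{triple}&\text{weight}\\\hline
1&(h/\rho,\ f/\rho',\ h'/\rho')&(1-\beta)\rho'\\
2&(h/\rho,\ -re/\|e\|,\ 0)&\|e\|/r\\
3&(h/\rho,\ 0,\ 0)&\beta\\
4&(0,\ 0,\ h/\rho)&\beta\rho\\
5&(0,\ -(r/b)K\E h,\ 0)&\beta b/r
\end{array}
\]
All the costs lie in $\cF$. By \eqref{eq:rho}, the first and third marginals agree: each is the law of $h/\rho$ weighted by $\rho$, plus an atom of mass $\beta\E\rho+\beta b/r$ at $0$. After normalization we therefore have a source $(\wh h,\wh f,\wh h')$.

Given $h$, rows 1--3 share their first entry and have total weight $\rho\ge1$. Their weighted increments add up to
\[
\big(\E[D|h]-e\big)-\beta\,\E[f+Kh'|h].
\]
Rows 4 and 5 also share their first entry, and their weighted increments add up to $\beta K\E h-\beta K\E h=0$. Since cones and balls are convex, the conditional mean increment of the new source given $\wh h$ is an element of $\cK$ plus an error $\wh e(\wh h)$ with $\|\wh e\|\le\beta a$. Hence
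\[
\frac{(\wh h,\ \wh f-\wh e,\ \wh h')}{1+\beta a/r}
\]
is fair on $\Phi$. Its cost lies in $\cF$, being a convex combination of $\wh f$ and a vector of norm at most $r$.

Finally, rows 2--5 have total weight $O(\beta)$. By \eqref{eq:rho}, the weight in row 1 differs from $1$, and its triple differs from $(h,f,h')$, by $O(\beta)$ in mean. The last rescaling moves each triple by $O(\beta)$. This proves the claim.

\section{Proof of Lemma~\ref{lem:Gamma}}
\label{app:Gamma}

The properties in (i) hold for $j=n$ and are preserved by averages and maxima. Monotonicity in $\Phi$ is clear from \eqref{eq:Gamma}. Taking $\Psi=\Phi$ and using Jensen's inequality gives $\Gamma_j^\Phi\ge\Gamma_{j+1}^\Phi$, and hence $c_n\ge0$. Monotonicity in $\Phi$ and part (i) give $\Gamma_j^\Phi\le\Gamma_{j+1}^\Phi+\sup_C\E\|\zeta_C\|$, and the last term is $O(n^{-1/2})$. Backward induction with Jensen's inequality also gives
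\[
\Gamma_j(z)\le\big(\|z\|_2^2+|\sZ|a^2(n-j)/n\big)^{1/2},
\]
so $c_n=O(1)$.

If $y$ is orthogonal to $\lin\Phi$, applying (i) to $y$ and $-y$ shows that $\Gamma_j^\Phi(z+y)=\Gamma_j^\Phi(z)+\ave{\nu,y}$. This proves the statements about dependence in (iii). Increasing the covariance on $\lin\Phi$ amounts to adding an independent centered Gaussian vector, which cannot decrease the expectation of a convex function.

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We construct a random cost sequence, independent of the agent, and bound the expected regret of every strategy from below. Let $M=n^4$, $N=\lfloor T/(nM)\rfloor$ and $T'=nMN$. The first $T'$ rounds are divided into $n$ stages, each made of $M$ runs of length $N$. In the remaining rounds, fewer than $n^5$, we use any fixed cost. They change the regret by $O(n^5)$.

For every fair face $\Psi$, choose a finite subset of $\cC(\Psi)$ such that restricting \eqref{eq:Gamma} to these subsets loses at most $n^{-2}$ in one step, uniformly in $j$ and $z$. This is possible because the functions $\Gamma_j^\Psi$ are $1$-Lipschitz and $C\mapsto C^{1/2}$ is continuous. For each chosen matrix, fix a source that is fair on $\Psi$ and has that volatility.

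Start from $z_0=0$ and a face $\Phi_0$ with $\Gamma_0^{\Phi_0}(0)=c_n$. At stage $j=0,\dots,n-1$, let $(\Phi_{j+1},C_{j+1})$ be the first maximizer of the restricted recursion at $(\Phi_j,z_j)$. Generate $M$ independent runs of the corresponding source. In a run, the first $h_t$ is drawn from the law of $h$, the pair $(f_t,h_t')$ is drawn from its conditional law given $h=h_t$, and $h_{t+1}=h_t'$ until the run ends. Let $\eta_t$ be the value of $\eta$ at $h_t$, and put
\[
E_t=f_t+Kh_t'-h_t-\eta_t,\qquad z_{j+1}=z_j-\frac1{\sqrt{T'}}\sum_{t\text{ in stage }j}E_t.
\]

\emph{The cost of the agent.} Condition on the draws of the environment up to $h_t$ and on the trajectory up to $(X_t,U_t)$. The pair $(f_t,h_t')$ still has the conditional law of the source, and $X_{t+1}$ is independent of it. By \eqref{eq:RPI},
\[
0\le\E\,E_t(X_t,U_t)=\E\big[f_t(X_t,U_t)+h_t'(X_{t+1})-h_t(X_t)-\eta_t\big].
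\]
The terms in $h$ telescope within each run, so
\[
\E\sum_{t\le T'}f_t(X_t,U_t)\ge\E\sum_{t\le T'}\eta_t-nMb.
\]

\emph{The cost of the comparator.} For $\nu\in\cG$ we have $\ave{\nu,Kh_t'}=\ave{\nu,h_t'}$. The same telescoping gives
\[
\sum_{t\le T'}\ave{\nu,f_t}\le\sum_{t\le T'}\eta_t-\sqrt{T'}\ave{\nu,z_n}+nMb.
\]
Restricting the comparator to $\Phi_n$, we find that the expected regret is at least
\begin{equation}\label{eq:lower1}
\sqrt{T'}\;\E\,\Gamma_n^{\Phi_n}(z_n)-O(n^5).
\end{equation}

\emph{Gaussian approximation.} Let $Y_1,\dots,Y_M$ be i.i.d.\ and centered with $\E\|Y_1\|^3=O(1)$. Let $G$ be a centered Gaussian vector with the same covariance, and let $\psi$ be $O(1)$-Lipschitz. Then
\begin{equation}\label{eq:lindeberg}
\Big|\E\psi\Big(M^{-1/2}\sum_iY_i\Big)-\E\psi(G)\Big|=O(M^{-1/6}).
\end{equation}
This is Lindeberg's argument. Mollifying $\psi$ at scale $\sigma$ and replacing the summands one at a time gives the error $O(\sigma+\sigma^{-2}M^{-1/2})$, and we take $\sigma=M^{-1/6}$.

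Condition on the stages before $j$. Within a run of stage $j$, the restrictions of $E_t$ to $\supp\Phi_{j+1}$ are bounded stationary martingale differences, by fairness. Let $Y_i$ be the projection onto $\lin\Phi_{j+1}$ of $-N^{-1/2}\sum E_t$, summed over the $i$th run. The $Y_i$ are i.i.d.\ and centered, and their third moments are $O(1)$ by the Azuma--Hoeffding inequality. Their covariance is the form $C_{j+1}$ on $\lin\Phi_{j+1}$, because $\eta_t\one$ is orthogonal to that space. Also $\ave{\nu,z_{j+1}-z_j}$ has mean zero for $\nu\in\Phi_{j+1}$. Lemma~\ref{lem:Gamma}(iii) and \eqref{eq:lindeberg} now give
\[
\E\,\Gamma_{j+1}^{\Phi_{j+1}}(z_{j+1})\ge\E\,\Gamma_j^{\Phi_j}(z_j)-n^{-2}-O(n^{-1/2}M^{-1/6}).
\]
Summing over $j$ yields $\E\,\Gamma_n^{\Phi_n}(z_n)\ge c_n-O(n^{-1/6})$. Substituting in \eqref{eq:lower1}, and using $c_n=O(1)$ and $\sqrt T-\sqrt{T'}\le n^{5/2}$, completes the proof.

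\section{Proof of Proposition~\ref{pps:dual}}
\label{app:dual}

Taking $h=0$ in \eqref{eq:relax} and using \eqref{eq:W3} gives \eqref{eq:adm2}. Since $\ave{\mu K_P,h'}=\ave{\mu\otimes P,Kh'}$, the right-hand side of \eqref{eq:adm1} equals
\[
\min_P\max_{p\in\cP(\cF\times\cB)}\E_p\big[\ave{\mu\otimes P,f+Kh'}+W_t(-S-f-h',h')\big].
\]
The objective is continuous and affine in each of $P$ and $p$, and both range over compact convex sets. We may therefore exchange the minimum and the maximum. By \eqref{eq:hp}, the result is
\begin{align*}
\max_p\big\{\ave{\mu,h_p}+\eta_p+\E_pW_t(-S-f-h',h')\big\}
&\stackrel{\rm(a)}{=}\max_p\big\{\ave{\mu,h_p}+\E_pW_t(-S-h_p-D_p,h')\big\}\\
&\stackrel{\rm(b)}{\le}\max_p\big\{\ave{\mu,h_p}+W_{t-1}(-S-h_p,h_p)\big\}\\
&\stackrel{\rm(c)}{\le}\wh V_{t-1}(\mu,S).
\end{align*}
Here (a) uses \eqref{eq:W1} with $g=-h'$ and $\kappa=\eta_p$, (b) uses \eqref{eq:W2}, and (c) uses $h_p\in\cB$.

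\section{Proof of Lemma~\ref{lem:potential}}
\label{app:potential}

By Lemma~\ref{lem:Gamma}, $\Gamma_j$ is convex with subgradients in $\cG$, and $0\le\Gamma_j-\Gamma_{j+1}\le O(\eps^3)$. Hence $\nabla\wt\Gamma_j\in\cG$ and $\Gamma_j\le\wt\Gamma_j\le\Gamma_j+\eps$. For $i=1,2,3$ we also have
\begin{equation}\label{eq:derivatives}
\|\nabla^i\wt\Gamma_j\|=O(\eps^{1-i}),\qquad\|\nabla^i(\wt\Gamma_j-\wt\Gamma_{j+1})\|=O(\eps^{3-i}).
\end{equation}
The same bounds hold for $\wt\Gamma_j^\Phi$. The function that multiplies $\eps$ in \eqref{eq:Theta} is convex, has gradient in $\conv\cV$, and has bounded second and third derivatives. It exceeds $\Gamma_n(z)=\max_{v\in\cV}\ave{v,z}$ by an amount between $0$ and $O(1)$. Since $n=\eps^{-6}$, all claims except (iii) follow.

\emph{Choice of the face.} Fix $z_0$, and define $R$ by $e^{-R}=\eps^7$. List the vertices in $\cV$ by decreasing score $\ave{v,z_0}$. Let $\cV_0$ consist of those that come before the first gap of size at least $R$, or of all of them if there is no such gap. Let $\Phi$ be the smallest face containing $\cV_0$. The elements of $\cG$ supported in $\bigcup_{v\in\cV_0}\supp v$ form a face, so this union equals $\supp\Phi$.

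Each $v\in\cV_0$ scores within $|\cV|R$ of the maximum. It therefore has weight at least $\eps e^{-R}/|\cV|$ in the gradient of the second term of \eqref{eq:Theta}. This gives $\nabla\Theta(s,z_0)\ge\Omega(\eps^8)$ on $\supp\Phi$. If $\Phi$ is not fair, there is nothing more to prove, so assume that it is.

\emph{Localization.} Put
\[
b_j(z)=e^{-R+2a^2(n-j)/n}\sum_{v,v'\in\cV}\exp\ave{v'-v,z-z_0}.
\]
For any volatility $C$, the variance of $\ave{v'-v,\zeta_C}$ is at most $4a^2/n$. Hence $\E\,b_{j+1}(z+\zeta_C)\le b_j(z)$. We claim that every fair face $\Psi$ satisfies
\begin{align}
\Gamma_j^\Psi(z)&\le\ave{v,z}+b_j(z)\quad\text{for all }v\in\cV_0,&&\text{if }\Psi\cap\cV_0=\emptyset,\label{eq:loc1}\\
\Gamma_j^\Psi(z)&\le\Gamma_j^{\Psi\cap\Phi}(z)+b_j(z),&&\text{if }\Psi\cap\cV_0\ne\emptyset.\label{eq:loc2}
\end{align}
For $j=n$, note that the vertices of $\Psi$ belong to $\cV$. If $v\in\cV_0$ and $v'\in\cV\setminus\cV_0$, then
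\[
\ave{v'-v,z}\le\ave{v'-v,z-z_0}-R\le b_n(z).
\]
This proves both statements for $j=n$.

Suppose that they hold for $j+1$, and consider a choice $\Psi'\subseteq\Psi$, $C\in\cC(\Psi')$ in \eqref{eq:Gamma}. If $\Psi'\cap\cV_0=\emptyset$, its value is at most $\ave{v,z}+b_j(z)$ for every $v\in\cV_0$. This proves \eqref{eq:loc1}. It is also enough for \eqref{eq:loc2}, since $\ave{v,z}\le\Gamma_j^{\Psi\cap\Phi}(z)$ for $v\in\Psi\cap\cV_0$. If $\Psi'\cap\cV_0\ne\emptyset$, then $\Psi'\cap\Phi$ is a face contained in $\Psi\cap\Phi$, and $C\in\cC(\Psi'\cap\Phi)$. The value of the choice is then at most
\[
\E\,\Gamma_{j+1}^{\Psi'\cap\Phi}(z+\zeta_C)+b_j(z)\le\Gamma_j^{\Psi\cap\Phi}(z)+b_j(z).
\]
This proves the claim.

It follows that $0\le\Gamma_j-\Gamma_j^\Phi\le b_j$, and $b_j=O(\eps^7)$ on the unit ball around $z_0$. After convolution,
\begin{equation}\label{eq:close}
|\wt\Gamma_j-\wt\Gamma_j^\Phi|(z_0)=O(\eps^7),\qquad\|\nabla^2\wt\Gamma_j-\nabla^2\wt\Gamma_j^\Phi\|(z_0)=O(\eps^5).
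\end{equation}

\emph{The differential inequality.} Let $C\in\cC(\Phi)$. The inequality $\Gamma_j^\Phi(z)\ge\E\,\Gamma_{j+1}^\Phi(z+\zeta_C)$ is preserved by convolution. Taylor's formula and \eqref{eq:derivatives} then give
\[
n\big(\wt\Gamma_{j+1}^\Phi-\wt\Gamma_j^\Phi\big)+\tfrac12\tr\big(C\,\nabla^2\wt\Gamma_{j+1}^\Phi\big)\le O(n^{-1/2}\eps^{-2})=O(\eps).
\]
At $z_0$ we can drop the superscript $\Phi$ at a cost of $O(\eps)$, by \eqref{eq:close}. By \eqref{eq:derivatives}, we can also replace $\nabla^2\wt\Gamma_{j+1}$ by any convex combination of it and $\nabla^2\wt\Gamma_j$ at a cost of $O(\eps)$. The second term of \eqref{eq:Theta} does not depend on $s$ and has Hessian $O(\eps)$. This proves (iii) for $j/n<s<(j+1)/n$.

\section{Proof of Lemma~\ref{lem:corrector}}
\label{app:corrector}

Part (i) follows by putting $h=h_p$ in \eqref{eq:corrector}. The contraction factor is $1-L^{-2}$, and $|r(p)|+L\|h-h_p\|=O(L)$. Changing $(m,H)$ changes $r$ by $O(L\|m-m'\|+\|H-H'\|)$. Multiplying these bounds by $L^2$ gives (ii).

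For (iii), note that $\varphi$ is $L$-Lipschitz by \eqref{eq:corrector}, so its oscillation is at most $Lb$. Choose a finite set $\cN\subseteq\cB$ and a measurable map $Q:\cB\to\cN$ with $\|Q(h)-h\|\le L^{-2}$. For $g\in\cN$, let $p(g)$ attain the maximum in \eqref{eq:corrector} at $g$. Define a Markov chain on $\cN$ as follows: from $g$, draw $(f,h')\sim p(g)$ and move to $g'=Q(h')$. Let $g$ have an invariant law of this chain. Then $(g,f,g')$ is a source.

Write $p=p(g)$, and average \eqref{eq:corrector} over $g$. We have $|\E\varphi(h')-\E\varphi(g)|\le1/L$ and $L^{-2}\E\varphi(h')\ge\lambda-b/L$. Therefore
\begin{equation}\label{eq:average}
\lambda\le\tfrac12\E\ave{D_p,HD_p}-L\,\E\ave{m,s_p}-L\,\E\|g-h_p\|+\frac{b+1}L.
\end{equation}
Since $\lambda>0$ and $s_p\ge0$, this forces $\E\ave{m,s_p}+\E\|g-h_p\|=O(\Lambda/L)$.

The increment of our source is $D=D_p+\eta_p+e$, where $e=h_p-g+K(g'-h')$ satisfies $\E\|e\|=O(\Lambda/L)$. Thus $\E[D|g]=s_p+\eta_p+\E[e|g]$. As $\min s_p=0$, the defect on $\Phi$ is at most
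\[
\E\max_{i\in\supp\Phi}s_p(i)+2\,\E\|e\|\le\kappa^{-1}\E\ave{m,s_p}+2\,\E\|e\|=O\big(\Lambda/(\kappa L)\big).
\]
Finally, $H\one=0$ gives $\E\ave{D,HD}=\E\ave{D_p,HD_p}+O(\Lambda^2/L)$. Dropping the two nonpositive terms in \eqref{eq:average} yields the bound on $\lambda$.

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Since $\nabla\Theta\in\cG$, adding $Kg-g$ and a constant to $z$ changes $\Theta$ only by that constant, and leaves its derivatives unchanged. This gives \eqref{eq:W1} and $\nabla^2\Theta\,\one=0$.

By Lemma~\ref{lem:potential}, we will apply Lemma~\ref{lem:corrector} with $\Lambda=O(\eps^{-1})$ and $\kappa=\Omega(\eps^8)$. The defect in part (iii) of that lemma is then at most $A_1\eps^{-9}/L$ for a constant $A_1$. By Lemma~\ref{lem:fair}(iii), we can choose $L$ with
\begin{equation}\label{eq:L}
L\ge\max\{2,\Lambda,\eps^{-13}\},\qquad\omega(A_1\eps^{-9}/L)\le\eps^2.
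\end{equation}
If $\cF$ is regular, Lemma~\ref{lem:fair}(iv) allows $L=O(\eps^{-13})$. In that case $T_0(n)=O(\eps^{-82})=O(n^{14})$.

Assume $T\ge T_0(n)$, that is, $\sqrt T\ge L^3\eps^{-2}$. The functions $W_t$ are continuous by Lemma~\ref{lem:corrector}(ii). If $A$ is a large enough constant, then $\varphi_{T,z}+AL^3\ge0$, and so $W_T(-S,0)\ge\max_{v\in\cV}\ave{v,-S}$. When $S/T\in\conv\cF$, Lemma~\ref{lem:fair} shows that some fair vertex minimizes $\ave{\cdot,S}$ over $\cG$. This gives \eqref{eq:W3}.

It remains to check \eqref{eq:W2}. Fix $t$, $z$ and $p$. Put $s=t/T$ and $y=z/\sqrt T$, and let
\[
m=\nabla\Theta(s,y),\qquad H=\nabla^2\Theta(s,y),\qquad\varphi=\varphi_{t,z},\qquad q=T\big[\Theta(s,y)-\Theta(s-1/T,y)\big]\le0.
\]
By Lemmas~\ref{lem:potential}(i) and~\ref{lem:corrector}(ii), the functions $\varphi_{t,z-D_p}$ and $\varphi_{t-1,z}$ differ from $\varphi$ by at most
\[
O\Big(\frac{L^3\eps^{-1}+L^2\eps^{-2}}{\sqrt T}+\frac{L^3\eps^{-5}}T\Big)=O(\eps).
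\]
Taylor's formula gives
\[
T\,\E_p\big[\Theta(s,y-D_p/\sqrt T)-\Theta(s,y)\big]=-\sqrt T\ave{m,s_p}+\tfrac12\E_p\ave{D_p,HD_p}+O(\eps^{-2}/\sqrt T).
\]
Since $\ave{m,s_p}\ge0$ and $\sqrt T\ge L$, the right-hand side is at most $r(p)+O(\eps)$. By Lemma~\ref{lem:corrector}(i),
\begin{align}
\sqrt T\,\big[\E_pW_t(z-D_p,h')-W_{t-1}(z,h_p)\big]
&\le q+r(p)+\E_p\varphi(h')-\varphi(h_p)+O(\eps)-A\eps\nonumber\\
&\le q+\lambda+O(\eps)-A\eps.\label{eq:onestep}
\end{align}

We claim that $q+\lambda\le O(\eps)$. This is clear if $\lambda\le0$. If $\lambda>0$, let $\Phi$ be the face given by Lemma~\ref{lem:potential}(iii) at $y$, and let $C'$ be the volatility given by Lemma~\ref{lem:corrector}(iii). By \eqref{eq:L}, $\cC(\Phi)$ is nonempty and contains a matrix $C$ with $\|C-C'\|\le\eps^2$. Hence $\lambda\le\frac12\tr(CH)+O(\eps)$. Averaging Lemma~\ref{lem:potential}(iii) over $[s-1/T,s]$ gives
\[
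q+\tfrac12\tr(CH)\le O(\eps)+O(\eps^{-5}/T)=O(\eps),
\]
which proves the claim. None of the implied constants depends on $A$, so \eqref{eq:onestep} is nonpositive when $A$ is a large enough constant.

By Proposition~\ref{pps:dual}, the relaxation is admissible. The regret of its strategy is at most
\[
\wh V_0(\delta_x,0)=\max_{h\in\cB}\{h(x)+W_0(-h,h)\}\le\sqrt T\,\Theta(0,0)+A\eps\sqrt T+O(1)\le\big(c_n+O(\eps)\big)\sqrt T.
\]

\section{Proof of Lemma~\ref{lem:comparison}}
\label{app:comparison}

Define $\bar\Gamma_n^\Phi(z)=\max_{\nu\in\Phi}\ave{\nu,z}$ and $\bar\Gamma_j^\Phi(z)=\max_{C\in\cD}\E\,\bar\Gamma_{j+1}^\Phi(z+\zeta_C)$. Then $c_n[\cD]=\bar\Gamma_0^\cG(0)$. These functions increase with $\Phi$, and they satisfy parts (i) and (iii) of Lemma~\ref{lem:Gamma} by the same proof. Under the hypothesis of (i), backward induction gives $\Gamma_j^\Phi\le\bar\Gamma_j^\Phi$ for every fair $\Phi$. Under the hypothesis of (ii), it gives $\Gamma_j^\cG\ge\bar\Gamma_j^\cG$.

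For (iii), let $f$ be random in $\cF$, and replace it by $1-f$ with probability $1/2$. This does not change $\E\ave{d,f}^2$ for $d\in\lin\cG$, and it makes $(0,f,0)$ a source that is fair on $\cG$. So $c_n\ge c_n[\cD_\cF]$ by (ii). The same argument applies to the one-state MDP with costs $(\ave{v,f})_v$, where $v$ ranges over the vertices of $\cG$. In that MDP the increment of a source equals its cost plus a multiple of $\one$, so (i) applies as well. Its recursion $\bar\Gamma$ is ours, written in the coordinates $(\ave{v,z})_v$. Its Gaussian complexity is therefore $c_n[\cD_\cF]$, which tends to $c^\circ$ by Theorem~\ref{thm:main}.

\section{Proof of Corollary~\ref{cor:slow}}
\label{app:slow}

Take $b\ge1$. The state marginal of any $\nu\in\cG$ is the average of its action marginal and the uniform law, and every action marginal occurs. The stateless game is thus the $k$-expert game scaled by $1/2$, and $c^\circ=e_k/2$.

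\emph{Upper bound.} Take a source that is fair on $\Phi$, and write $\bar f=\E[f|h]$ and $\bar h=\E[h'|h]$. Up to a term independent of $(x,u)$,
\[
\E[D|h](x,u)=\big[\bar f(x)+(1-\alpha)\bar h(x)-h(x)\big]+\frac\alpha2\bar h(u).
\]
Every state occurs in $\supp\Phi$. So fairness forces the bracket to be constant in $x$, and $\bar h$ to be constant on the actions that occur in $\supp\Phi$. For $d\in\lin\Phi$, the state marginal of $d$ is half its action marginal. It is supported on those actions and sums to zero. Hence $\ave{d,\bar h}=0$ and $\ave{d,h}=\ave{d,\bar f}$. It follows that $\ave{d,D}=\ave{d,f-\bar f}+\ave{d,h'}$, and
\[
\E\ave{d,D}^2\le2\,\E\ave{d,f-\bar f}^2+2\,\E\ave{d,h}^2=2\,\E\ave{d,f}^2.
\]
Lemma~\ref{lem:comparison} gives $c\le\sqrt2\,c^\circ$.

\emph{Lower bound.} Let $\ell$ be random in $[0,1]^\sX$, symmetrized to have mean $1/2$. Let $(h,f,h')$ equal $(0,\ell,\ell)$ or $(\ell,\ell,0)$ according to an independent fair coin. In the first case $h=0$ and the mean increment is constant. In the second the increment is zero. So this source is fair on $\cG$, and $\E\ave{d,D}^2=2\,\E\ave{d,\ell}^2$ on $\lin\cG$. Lemma~\ref{lem:comparison} gives $c\ge\sqrt2\,c^\circ$.

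\emph{Stationarization.} Divide time into blocks of length $N=\lfloor1/(2\alpha)\rfloor\ge1/(4\alpha)$, with independent uniform signs $\sigma_i$. In block $i$, states $1$ and $2$ cost $(1+\sigma_i)/2$ and $(1-\sigma_i)/2$. All other costs, including those after the last full block, are $1/2$. Put $y_t=(\mu_t(1)-\mu_t(2))/2$ and $J=\sum_t\|\mu_t-\pi_t\|_1$. In block $i$ we have $\ave{\mu_t,f_t}=1/2+\sigma_iy_t$.

Since $\mu_{t+1}-\mu_t=(\mu_t-\pi_t)(K_{P_t}-I)$, we have $|y_{t+1}-y_t|\le\alpha\|\mu_t-\pi_t\|_1$. The value of $y_t$ at the start of block $i$ is independent of $\sigma_i$. Therefore
\[
\E\sum_t\ave{\mu_t,f_t}\ge T/2-N\alpha\,\E J\ge T/2-\E J/2.
\]
Also $\sum_t\ave{\pi_t,f_t}\ge\sum_t\ave{\mu_t,f_t}-J/2$, because the costs lie in $[0,1]$. So the first and last terms of \eqref{eq:stationarized} have total expectation at least $T/2$. The comparator pays $T/2-(N/4)|\sum_i\sigma_i|$. The expectation of \eqref{eq:stationarized} is thus at least
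\[
\frac N4\,\E\Big|\sum_i\sigma_i\Big|=(1+o(1))\sqrt{\frac{NT}{8\pi}}\ge(1-o(1))\sqrt{\frac T{32\pi\alpha}}.
\]

\section{Proof of Corollary~\ref{cor:lag}}
\label{app:lag}

Take $b\ge1$. The polytope $\cG$ is the triangle with vertices $\delta_{(0,0)}$, $\delta_{(1,1)}$ and $(\delta_{(0,1)}+\delta_{(1,0)})/2$. For a source, put $y=h(1)-h(0)$, $y'=h'(1)-h'(0)$ and $m=\E[\xi|h]$. The vector $\E[D|h]$ is a function of $x$ plus a function of $u$. The support of a face with more than one point includes both states and both actions. Fairness on such a face therefore means that both functions are constant, that is,
\begin{equation}\label{eq:lagfair}
y=wm,\qquad\E[y'|h]=-(1-w)m.
\end{equation}
Such a source is fair on all of $\cG$. For $d\in\lin\cG$ we have $\ave{d,D}=d_1(\xi+y'-y)$, where $d_1$ is the mass that $d$ gives to the action $1$. Let $\sigma^2$ be the maximum of $\E(\xi+y'-y)^2$ under \eqref{eq:lagfair}. It is attained, by Lemma~\ref{lem:fair}(i). Apply parts (i) and (ii) of Lemma~\ref{lem:comparison} with $\cD$ consisting of one maximizing volatility. With $g$ a standard normal variable, this gives $c=\E\max\{0,\sigma g\}=\sigma c^\circ$.

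Put $v=\E m^2$. By \eqref{eq:lagfair}, $\xi+y'-y=(\xi-m)+(y'-\E[y'|h])$. Since $y$ and $y'$ have the same law,
\[
\E(\xi-m)^2\le1-v,\qquad\E\big(y'-\E[y'|h]\big)^2=\big(w^2-(1-w)^2\big)v=(2w-1)v.
\]
If $w\le1/2$, the second quantity must vanish, so $\sigma\le1$. A uniform sign $\xi$ with $h=h'=0$ attains this bound.

If $w>1/2$, the Minkowski and Cauchy--Schwarz inequalities give
\[
\big(\E(\xi+y'-y)^2\big)^{1/2}\le\sqrt{1-v}+\sqrt{(2w-1)v}\le\sqrt{2w}.
\]
Put $k=2w/(2w-1)$. Equality holds exactly when $|\xi|=1$ almost surely, $v=1/k$, and $y'-\E[y'|h]=(2w-1)(\xi-m)$. With $m'=y'/w$, the first and last of these conditions say that
\begin{equation}\label{eq:urn}
m'=-m+\frac{2\xi}k,\qquad\Pr(\xi=\pm1\,|\,m)=\frac{1\pm m}2.
\end{equation}
So equality requires a stationary chain $(m_t)$ in $[-1,1]$ with the transitions \eqref{eq:urn}. Put $I_t=k(1+(-1)^tm_t)/2\in[0,k]$. Then $I_t$ moves down by one with probability $I_t/k$, and up by one otherwise. It can stay in $[0,k]$ almost surely only if both $0$ and $k$ belong to $I_0+\mathbb Z$. Hence $k$ must be an integer.

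Conversely, let $k$ be an integer. Then $(I_t)$ is the Ehrenfest chain, whose invariant law is binomial with parameters $(k,1/2)$. This law is symmetric, so $m=2I_0/k-1$ is stationary for \eqref{eq:urn}, and $\E m^2=1/k$. Define $h$ by $h(1)-h(0)=wm$ and $\min h=0$, and define $h'$ from $m'$ in the same way. The resulting source satisfies \eqref{eq:lagfair} and all the conditions for equality. Hence $\sigma=\sqrt{2w}$.

\end{document}
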